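# On Multi-Policy Improvement for Nested Controlled Markov Set-Chains with Bounded Span

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how closely one policy can match both the best lower value and the best upper value of a set of policies in a discounted controlled Markov set-chain. The controller and the adversary may use the history. Let rewards lie in $[0,1]$, let the value functions to be matched have span at most an integer $B\ge1$, and let $H=1/(1-\gamma)$. For any nested family of set-chains, finite or infinite, we construct one deterministic policy that comes within $55\sqrt{BH}$ of both values, at every state and in every member of the family. For a union of $K$ nested families the loss is at most $55\sqrt{KBH}$, which is optimal up to a constant when $H\ge\max\{2,KB\}$. For a single set-chain we find the exact worst-case trade-off between the two losses, relative to the span, as $\gamma\to1$. Our bounds contain the valid part of Chang and Chong's simultaneous improvement theorem, whose conference statement has a counterexample.**

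## I. Introduction

The transition probabilities of a Markov decision process (MDP) are rarely known exactly. The controlled Markov set-chain of Kurano *et al.* [17] replaces them by intervals, from which an adversary selects a distribution at every step. The value of a policy is then an interval too, and improving a policy means raising both endpoints.

Chang and Chong [8] bring parallel rollout [10] to this model. Their Theorem 1 asserts that one policy dominates every member of a given set $\Delta$ at each "improvable" state, where the pessimistic and optimistic lookaheads agree on an action. Their Theorem 2 gives a policy that no member of $\Delta$ dominates. There may be no improvable state, and neither theorem bounds the shortfall elsewhere. Both also require the intervals to be fixed beforehand. Moreover, Example 1 below shows that the first theorem needs a further hypothesis. (Our comments concern the text of [8] only; a journal version is [9].)

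In this paper we obtain a guarantee at every state and for all sizes of the intervals at once. With rewards in $[0,1]$, spans at most $B$, and horizon $H=1/(1-\gamma)$, one history-dependent policy matches both endpoints to within $O(\sqrt{BH})$ throughout a nested family of models. The number of models, states, actions, and policies does not enter. Thus a continuum of uncertainty levels costs the same order as a single level. Values are of order $H$, so the bound is informative when $B\ll H$. The loss vanishes when the process cannot leave the improvable set, which recovers the valid case of [8, Theorem 1]. We extend the bound to unions of nested families, prove a matching lower bound, and determine the limiting trade-off curve for one model.

Earlier work on interval and robust models optimizes one endpoint [4], [14], breaks ties among the optimizers [1], [12], or computes Pareto optimal policies [21], [24]. Bruyère *et al.* [7] use memory to combine a worst-case mean-payoff threshold with one expectation. Learning in robust MDPs is studied in [19], [22], and Azar *et al.* [6] compete with finitely many policies in a fixed MDP. Treating $m$ sampled uncertainty levels as unrelated alternatives gives a bound of order $\sqrt{mBH}+H/m$, at best $B^{1/3}H^{2/3}$. We know of no earlier bound of order $\sqrt H$ for all levels together.

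Several ingredients are borrowed. Our index and its accounting follow MOSS [5] and regret balancing [2]. Aspiration levels that are averaged and occasionally raised appear in [11], and search with one-sided feedback appears in [16]. The reserve rule for a single model is a discounted form of the budget in conservative bandits [23]. Regret trade-off curves are known up to constants for bandits [18], and exactly for discounted prediction with two experts [3].

Section II fixes the model. Section III contains the policies, the theorems, and their proofs. Section IV discusses their use, and Section V lists what remains open.

## II. Controlled Markov Set-Chains

Fix finite sets $X$ of states and $A$ of actions, a reward $R:X\times A\to[0,1]$, and $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$, $R_t=R(x_t,a_t)$, and $\operatorname{sp}(h)=\max h-\min h$.

A *model* $Q$ assigns to each $(x,a)$ a nonempty set $Q(x,a)$ of distributions on $X$, given by entrywise lower and upper bounds. We write $Q\subseteq Q'$ if inclusion holds at every $(x,a)$. A family of models is *nested* if any two members are comparable.

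Let $\Pi$ be the set of deterministic stationary policies. A general policy $\sigma$ may randomize and use the history. An adversary in $Q$ selects $p_t\in Q(x_t,a_t)$ as a function of $(x_0,a_0,\dots,x_t,a_t)$, and $x_{t+1}$ is drawn from $p_t$. The values $\underline V^\sigma_Q(x)$ and $\overline V^\sigma_Q(x)$ are the infimum and supremum of $E_x\sum_t\gamma^tR_t$ over these adversaries.

To treat both endpoints together, let a *view* $s$ be a model $Q$ with a label, "lower" or "upper." We write $V_s^\sigma$ for the corresponding value and set, respectively,
$$\mathcal E_sh(x,a)=\min_{p\in Q(x,a)}p\cdot h\qquad\text{or}\qquad \mathcal E_sh(x,a)=\max_{p\in Q(x,a)}p\cdot h .$$
For $\pi\in\Pi$, the function $V^\pi_s$ is the unique solution of
$$V(x)=R(x,\pi(x))+\gamma\,\mathcal E_sV(x,\pi(x)),\qquad x\in X \tag{1}$$
(see [14], [17]). On $\Pi$, our values therefore agree with those of [8].

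When bounding $V_s^\sigma$ from below, we may assume at each step that
$$p_t\cdot h\ \ge\ \mathcal E_sh(x_t,a_t) \tag{2}$$
for one function $h$ of our choice, which may depend on the history. In a lower view every adversary satisfies (2). In an upper view we choose an adversary that does.

## III. Multi-Policy Improvement

Let $\Delta\subseteq\Pi$ be nonempty and let $\mathcal F$ be a family of models. For each view $s$ of a member of $\mathcal F$, define
$$\Phi_s(x)=\max_{\pi\in\Delta}V_s^\pi(x),\qquad A_s(x)=\arg\max_{a\in A}\{R(x,a)+\gamma\,\mathcal E_s\Phi_s(x,a)\}.$$
The *loss* of $\sigma$ is $\Phi_s(x)-V^\sigma_s(x)$. A *rollout policy for $s$* is a member of $\Pi$ that selects from $A_s(x)$ at every $x$.

The *improvable set* is $\mathcal I=\{x:\bigcap_sA_s(x)\ne\emptyset\}$, and $\pi_{\rm pr}$ selects from this intersection on $\mathcal I$. For one model these are the definitions of [8]. Let $\tau_{\mathcal I}$ be the first time that the state is outside $\mathcal I$ under $\pi_{\rm pr}$, and put
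$$\rho_Q(x)=\sup E_x\gamma^{\tau_{\mathcal I}}\in[0,1],$$
where the supremum is over adversaries in $Q$ and $\gamma^\infty=0$.

*Example 1:* Take one model with states $0,1,2,3$ and two actions. States 2 and 3 are absorbing. The reward is 1 at state 2 and 0 elsewhere. Both actions lead from 0 to 1, so $0\in\mathcal I$. At state 1, the first action leads to 2 or 3 with equal probabilities, and the second allows every distribution on $\{2,3\}$.

With $\Delta=\Pi$, the interval to be matched at state 0 is $\gamma^2H\,[\tfrac12,1]$. A policy that uses the second action at state 1 with probability $q$ has value $\gamma^2H\,[\tfrac{1-q}2,\tfrac{1+q}2]$. Its two losses sum to $\gamma^2H/2$.

Hence no policy satisfies [8, Theorem 1] in this example. The proof there establishes an inequality on $\mathcal I$ and then applies a lemma that needs it on all of $X$. The example also shows that losses of order $H$ can be unavoidable when spans are of order $H$.

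**Theorem 1:** Let $K,B\ge1$ be integers, and assume one of the following.

1. $\mathcal F$ is a union of $K$ nested families, and $\operatorname{sp}(\Phi_s)\le B$ for every view $s$.
2. $|\Delta|=K$, and $\operatorname{sp}(V^\pi_s)\le B$ for every $\pi\in\Delta$ and every view $s$.

Then there is a deterministic policy $\sigma$ such that, for all $Q\in\mathcal F$ and $x\in X$,
$$\underline V_Q^\sigma(x)\ge\max_{\pi\in\Delta}\underline V_Q^\pi(x)-55\,\rho_Q(x)\sqrt{KBH},$$
$$\overline V_Q^\sigma(x)\ge\max_{\pi\in\Delta}\overline V_Q^\pi(x)-55\,\rho_Q(x)\sqrt{KBH}.$$

The proof rests on three lemmas. The first is the rollout argument of [8], [10], stopped on leaving $\mathcal I$.

**Lemma 1:** Every $a\in A_s(x)$ satisfies
$$R(x,a)+\gamma\,\mathcal E_s\Phi_s(x,a)\ge\Phi_s(x), \tag{3}$$
and every rollout policy for $s$ has value at least $\Phi_s$ in view $s$. Suppose further that $\sigma$ has loss at most $\varepsilon\ge0$ at every state in a view $s$ of $Q$. Then following $\pi_{\rm pr}$ until $\tau_{\mathcal I}$ and starting $\sigma$ there has loss at most $\rho_Q(x)\varepsilon$ at $x$.

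*Proof:* Let $\pi\in\Delta$ attain $\Phi_s(x)$. The left side of (3) is at least $R(x,\pi(x))+\gamma\mathcal E_sV_s^\pi(x,\pi(x))$, which equals $\Phi_s(x)$ by (1). Under (2) with $h=\Phi_s$, the process
$$L_t=\sum_{i<t}\gamma^iR_i+\gamma^t\Phi_s(x_t) \tag{4}$$
is therefore a bounded submartingale as long as actions in $A_s(x_t)$ are used. Letting $t\to\infty$ gives the second claim. Stopping at $\tau_{\mathcal I}$ gives the third. ■

Say that $\pi\in\Pi$ *sustains the rate $v$* in view $s$ if some $h:X\to[0,B]$ satisfies
$$R(x,\pi(x))+\mathcal E_sh(x,\pi(x))\ge v+h(x),\qquad x\in X. \tag{5}$$
A *ladder* is a collection $(\pi_v)_{v\ge0}$ of members of $\Pi$. It is *sound up to $v^*$* in view $s$ if $\pi_v$ sustains $v$ in that view for every $v\le v^*$. Nothing is required for $v>v^*$.

**Lemma 2:** Consider a nested family with $\operatorname{sp}(\Phi_s)\le B$ for all its views. There is one ladder that, in each view $s$, is sound up to $v_s=(1-\gamma)\min\Phi_s$.

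*Proof:* Let $\Pi_s(v)$ be the set of policies that sustain $v$ in view $s$. Put $h=\Phi_s-\min\Phi_s$. By (3), a rollout policy for $s$ satisfies $R+\gamma\mathcal E_sh\ge v_s+h$. Since $h\ge0$, it belongs to $\Pi_s(v)$ for all $v\le v_s$.

If $Q\subseteq Q'$, then for every $h$ and $(x,a)$,
$$\min_{Q'(x,a)}p\cdot h\le\min_{Q(x,a)}p\cdot h\le\max_{Q(x,a)}p\cdot h\le\max_{Q'(x,a)}p\cdot h .$$
The operators $\mathcal E_s$, lower and upper together, are thus totally ordered. For fixed $v$, the sets $\Pi_s(v)$ are consequently nested subsets of the finite set $\Pi$. Choose $\pi_v$ in the smallest nonempty one, or arbitrarily if all are empty. Then $\pi_v\in\Pi_s(v)$ whenever $v\le v_s$. ■

The controller does not know how far a ladder is sound. Given $K$ ladders with $KB\le H$, let $J\ge0$ be the largest integer with $KB4^J\le H$, and put
$$\beta_j=2^{-j}\bigl(3+4\sqrt{J-j}\bigr)\quad(j<J),\qquad\beta_j=0\quad(j\ge J).$$
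Each ladder has its own *clock* $n$ and *aim* $v$. It is in *stage* $j$ when $B4^j\le n<B4^{j+1}$, and its *index* is then $v+\beta_j$. The *ladder policy* runs as follows.

0. **Initialization:** Give every ladder $n=B$ and $v=1$.
1. **Selection:** Take a ladder of largest index, breaking ties in a fixed order. Let $j$ be its stage.
2. **Block:** Follow its policy $\pi_v$ for $m=B2^j$ steps. Let $S$ be the undiscounted reward collected.
3. **Update:** Set $v\leftarrow(nv+S)/(n+m)$ and $n\leftarrow n+m$. If now $n=B4^{j+1}$, add $\beta_j$ to $v$. Return to step 1.

**Lemma 3:** If one of the ladders is sound up to $v^*\in[0,1]$ in view $s$, then the ladder policy has value at least $Hv^*-54\sqrt{KBH}$ in that view, at every state.

*Proof:* We first show that the index of the sound ladder never falls far below $v^*$. Call a block of this ladder *good* if it starts with $v\le v^*$. During a good block we assume (2) for a function $h$ that certifies (5) for $\pi_v$.

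Cut a good block of stage $j$ into $2^j$ pieces of $B$ steps. For a piece starting at time $t$, consider
$$D=\sum_{i=t}^{t+B-1}R_i+h(x_{t+B})-h(x_t).$$
Given the history at $t$, this variable has mean at least $Bv$, by (5), and lies in an interval of length $2B$. Let $\zeta$ be its conditional mean minus $D$. Summing over the pieces gives $S\ge mv-B-\sum\zeta$. The averaging in step 3 therefore lowers the aim by at most
$$\frac{B+\sum\zeta}{n+m}. \tag{6}$$
Set $\zeta=0$ for pieces of blocks that are not good or are never played.

Over the blocks of stage $j$, comparison with integrals gives
$$\sum\frac B{n+m}\le2^{-j}\ln4,\qquad \sum2^j\Bigl(\frac{2B}{n+m}\Bigr)^2=4B\sum\frac m{(n+m)^2}\le4\cdot4^{-j}. \tag{7}$$
Let $M_j$ be the largest absolute partial sum of the martingale differences $\zeta/(n+m)$ in stage $j$. We use the maximal Hoeffding–Azuma inequality [20]: if martingale differences have conditional ranges of lengths at most $c_i$, then some absolute partial sum reaches $u$ with probability at most $2\exp(-2u^2/\sum c_i^2)$. By (7),
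$$\Pr(M_j\ge2^{-j}y)\le2e^{-y^2/2},\qquad y\ge0. \tag{8}$$

A block that is not good starts with $v>v^*$, so it ends with aim at least $v^*n/(n+m)\ge v^*-2^{-j}$. By (6) and (7), a run of consecutive good blocks within stage $j$ lowers the aim by at most $2^{-j}\ln4+2M_j$.

Let $e_j$ be $(v^*-v)^+$ at the start of stage $j$, and put $Y_j=3\cdot2^{-j}+2M_j$. Looking back to the last block of the stage that was not good, if there is one, we obtain
$$v^*-v\le e_j+Y_j$$
throughout the stage, until $\beta_j$ is added. Hence $e_{j+1}\le e_j+(Y_j-\beta_j)^+$, and $e_0=0$. The index of the sound ladder is thus always at least $v^*-Z$, where
$$Z=\sum_{j\ge0}(Y_j-\beta_j)^+ .$$

For $j=J-i$ with $i\ge1$, (8) gives
$$E(Y_j-\beta_j)^+\le4\cdot2^{-j}\int_{2\sqrt i}^\infty e^{-y^2/2}\,dy\le2\cdot2^{-J}(2e^{-2})^i.$$
For $j\ge J$ it gives $EY_j\le(3+2\sqrt{2\pi})2^{-j}$. Summing, and using $\sum_{i\ge1}2^{-i}\sqrt i\le\sqrt2$ for the second bound below, we get
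$$EZ\le17\cdot2^{-J},\qquad\Lambda:=\sum_j4^{j+1}\beta_j\le35\cdot2^J. \tag{9}$$

We next count the rewards. Fix a time $t$, and suppose ladder $k$ is used for $t_k>0$ of the first $t$ steps. Consider its last block starting before $t$. Let $n,v,j$ be its clock, aim, and stage at that moment, and let $S_k$ be the reward of its earlier blocks. Step 3 preserves the identity
$$nv=B+S_k+B\sum_{i<j}4^{i+1}\beta_i .$$
Since the ladder was selected, $v+\beta_j\ge(v^*-Z)^+$. Since also $n\beta_j\le B4^{j+1}\beta_j$,
$$S_k\ge n(v^*-Z)^+-B(1+\Lambda).$$
Moreover $n-B\le t_k\le n-B+m$ and $m\le\sqrt{Bn}\le\sqrt{Bt_k}+B$, so $n\ge t_k-\sqrt{Bt_k}$. We sum over the ladders, using $(v^*-Z)^+\le1$, the nonnegativity of rewards, and the Cauchy–Schwarz inequality:
$$\sum_{i<t}R_i\ge t(v^*-Z)-\sqrt{KBt}-KB(1+\Lambda).$$

The discounted return is the average of the left side under the weights $(1-\gamma)\gamma^{t-1}$, $t\ge1$, whose mean is $H$. By Jensen's inequality and (9), its expectation is at least
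$$Hv^*-17H2^{-J}-35KB2^J-KB-\sqrt{KBH}.$$
Finally, $y=2^J\sqrt{KB/H}$ lies in $(\frac12,1]$, where $17/y+35y\le52$, and $KB\le\sqrt{KBH}$. ■

*Proof of Theorem 1:* By Lemma 1 it suffices to obtain the bounds without the factor $\rho_Q(x)$. If $KB>H$, every policy will do, since $\Phi_s\le H$. Otherwise we use the ladder policy.

Under the first hypothesis, take one ladder from Lemma 2 for each nested family. Apply Lemma 3 with $v^*=v_s$, so that $Hv^*\ge\Phi_s(x)-B$.

Under the second, take one constant ladder for each $\pi\in\Delta$. If $\pi$ attains $\Phi_s(x)$, then by (1) its ladder is sound up to $v^*=(1-\gamma)\min V_s^\pi$, with $h=V_s^\pi-\min V_s^\pi$. Again $Hv^*\ge\Phi_s(x)-B$.

In both cases the loss is at most $B+54\sqrt{KBH}\le55\sqrt{KBH}$. ■

The dependence on $K$, $B$, and $H$ cannot be improved. The construction below adapts the two-state example of Jaksch *et al.* [15].

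**Theorem 2:** Let $K,B\ge1$ be integers and $H\ge\max\{2,KB\}$. There are $K$ two-state models and a set $\Delta$ of $K+1$ policies, with all $\Phi_s$ and $V_s^\pi$ ($\pi\in\Delta$) of span at most $B$, such that every policy, from either state, has loss at least $\sqrt{KBH}/64$ in some view.

*Proof:* Let $X=\{0,1\}$, $A=\{0,\dots,K\}$, $R(x,a)=x$, and $\epsilon=\frac14\sqrt{KB/H}$. The next state is 1 with probability $(1-1/B)x+\theta/B$. In model $Q_i$, $1\le i\le K$, action 0 has $\theta=\frac12$, action $i$ allows $\theta\in[\frac12-\epsilon,\frac12+\epsilon]$, and all other actions have $\theta=\frac12-\epsilon$. Let $\Delta$ consist of the constant policies.

Let $T$ be an independent time with $\Pr(T=t)=(1-\gamma)\gamma^t$. Summing the recursion for $Ex_t$ shows that every policy and adversary have expected return
$$\lambda x_0+cH\,E\theta_T,\qquad\lambda=\frac1{1-\gamma+\gamma/B}\in[B/2,B],\quad c=\frac{\gamma\lambda}B\ge\frac14 .$$
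All the spans in the statement therefore equal $\lambda$. The lower and upper targets correspond to $E\theta_T=\frac12$ and $E\theta_T=\frac12+\epsilon$.

The adversary $\eta_0$ that always takes the smallest $\theta$ is the same in all $K$ models. Let $q_i=\Pr_{\eta_0}(a_T=i)$. If $\sum_{i\ge1}q_i\ge\frac14$, the lower loss is at least $cH\epsilon/4$.

Otherwise choose $i\ge1$ with $q_i\le1/(4K)$, and let $\eta$ be any adversary in $Q_i$. The transition probabilities $p$ under $\eta_0$ and $p'$ under $\eta$ differ only after action $i$. Their relative entropy is then at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{(2\epsilon/B)^2}{1/(8B)}=\frac{32\epsilon^2}B.$$
By the chain rule, the law of $(T,x_0,a_0,\dots,x_T,a_T)$ under $\eta_0$ has relative entropy at most $32\epsilon^2Hq_i/B\le\frac12$ with respect to its law under $\eta$. Pinsker's inequality gives $\Pr_\eta(a_T=i)\le q_i+\frac12\le\frac34$. So the upper loss in $Q_i$ is at least $cH\epsilon/4$.

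In either case, $cH\epsilon/4\ge\sqrt{KBH}/64$ finishes the proof. ■

Memory is essential in Theorem 1. Take the same construction with $K=B=1$, $\epsilon=\frac14$, and $x_0=0$, so that $\Pr(x_t=0)\ge\frac14$ always. Suppose a randomized Markov policy takes action 1 in state 0 at time $t$ with probability $\alpha_t$. Its lower loss is at least $\frac\gamma{16}\sum\gamma^t\alpha_t$, and its upper loss is at least $\frac\gamma{16}\sum\gamma^t(1-\alpha_t)$. These bounds sum to $\gamma H/16$. This applies to all the policies constructed in [8].

We now turn to a single model, where the limiting trade-off can be found exactly. Write $\underline\Phi,\overline\Phi$ for the two targets. Let $N$ be a standard normal variable with density $\varphi$, and define
$$G(y)=E(N-y)^+,\qquad\psi(z)=\sup_{d\ge0}\frac{d\,G(d+z)}{G(d)}\quad(z>0).$$
The formula $G(d)=\varphi(d)\int_0^\infty te^{-dt-t^2/2}\,\mathrm dt$ gives $G(d+z)/G(d)\le e^{-dz-z^2/2}$. Hence $\psi(z)\le e^{-z^2/2}/(ez)$.

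**Theorem 3:** Let $z>0$. For real $B>0$, put $\nu=B/(2\sqrt{1-\gamma^2})$.

(a) Suppose $\mathcal F=\{Q\}$ and both $\underline\Phi$ and $\overline\Phi$ have span at most $B$. Then one deterministic policy has, at every $x$, lower loss at most $\rho_Q(x)(\nu z+2B)$ and upper loss at most $\rho_Q(x)\,\nu\psi(z)$.

(b) Let $c<\psi(z)$. For all $\gamma$ close enough to 1, there is a two-state, two-action instance with both spans equal to $B=\frac12$ in which every policy with lower loss at most $\nu z+2B$ at a state has upper loss greater than $c\nu$ there.

We need one more lemma. Its last step is the one-dimensional case of an inequality of Hargé [13], which we prove directly.

**Lemma 4:** Let $\xi$ have mean zero and take values in an interval of length $2\sqrt{1-\gamma^2}$. Then $\gamma\,EG(y/\gamma+\xi)\le G(y)$ for all real $y$.

*Proof:* With $N$ independent of $\xi$, the left side is $EF(\gamma(N-\xi))$, where $F(t)=(t-y)^+$. The density $k$ of $\gamma(N-\xi)$ satisfies
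$$\log\frac{k(t)}{\varphi(t)}=-\log\gamma-\frac{(1-\gamma^2)t^2}{2\gamma^2}+\log Ee^{-t\xi/\gamma-\xi^2/2}.$$
The second derivative of the last term is $\gamma^{-2}$ times the variance of $\xi$ under a tilted law. That variance is at most $1-\gamma^2$. So $\log(k/\varphi)$ is concave, and $\{k\ge\varphi\}$ is an interval.

Both densities have mass 1 and mean 0. Unless $k=\varphi$, equality of masses rules out an empty, one-point, or full interval, and equality of means rules out a half-line. Let $l$ be the affine function agreeing with $F$ at the two endpoints. By convexity, $(F-l)(k-\varphi)\le0$ everywhere. Integrating gives $\int Fk\le\int F\varphi$. ■

*Proof of Theorem 3:* (a) By Lemma 1 we may omit $\rho_Q(x)$. Put $w=\min\underline\Phi$ and $d=\max\overline\Phi-w\ge0$. Follow an upper rollout policy while keeping a reserve
$$b_0=\nu z+B,\qquad\gamma b_{t+1}=b_t+R_t-(1-\gamma)w.$$
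At the first time $\tau$ when its action would make $b_{\tau+1}$ negative, switch permanently to a lower rollout policy.

For finite $t\le\tau$ we have
$$\sum_{i<t}\gamma^iR_i+\gamma^tw=w-b_0+\gamma^tb_t\ge w-b_0.$$
After $\tau$, the expected return is at least $w$ against every adversary, by Lemma 1. The lower value is therefore at least $w-b_0\ge\underline\Phi(x)-\nu z-2B$.

For the upper value, let the adversary maximize $p_t\cdot\overline\Phi$. Put $y_t=b_t+\overline\Phi(x_t)-w$, so that $y_0\ge d+\nu z$. For $t<\tau$, (3) gives
$$y_{t+1}\ge y_t/\gamma+\overline\Phi(x_{t+1})-p_t\cdot\overline\Phi .$$
Since $G$ is decreasing and $B/\nu=2\sqrt{1-\gamma^2}$, Lemma 4 shows that $\gamma^tG(y_t/\nu)$, stopped at $\tau$, is a nonnegative supermartingale.

If $\tau<\infty$, let $R'$ be the reward of the rejected action. Then $b_\tau<(1-\gamma)w-R'$, so by (3),
$$y_\tau<\overline\Phi(x_\tau)-R'-\gamma w\le\gamma d\le d.$$
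Optional stopping yields $E\gamma^\tau\le G(d/\nu+z)/G(d/\nu)$. The expected return after $\tau$ is at least $w\ge\overline\Phi(x_\tau)-d$. Stopping (4) at $\tau$ now bounds the upper loss by $d\,E\gamma^\tau\le\nu\psi(z)$.

(b) We compute with $B=1$. Halving all rewards then gives the stated instance. Choose $d>0$ with $dG(d+z)/G(d)>c$, and put
$$D=\nu d,\qquad\delta=(1-\gamma)D,\qquad r=\gamma/2-\delta .$$
For $\gamma$ near 1 we have $r>0$. The states are 0 and 1. The *safe* action pays $x+r$ and leads to 0. The *risky* action pays $x$ and leads to 1 with a probability in $[0,\frac12]$. Let $\Delta$ consist of the two constant policies. Then $\underline\Phi(x)=x+rH$ and $\overline\Phi=\underline\Phi+D$.

Let $Y=\frac12\sum_{t\ge1}\gamma^t\varepsilon_t$ with independent uniform signs $\varepsilon_t$, and define
$$g(y)=E(Y-y)^+,\qquad f(\ell)=D\,g(D+\ell)/g(D).$$
Here $g(D)>0$ because $D<\gamma H/2$. The function $f$ is convex and nonincreasing, with $f(0)=D$. Conditioning on $\varepsilon_1$ gives
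$$f(\ell)=\tfrac\gamma2\bigl[f(m-\tfrac12)+f(m+\tfrac12)\bigr],\qquad m=(\ell+\delta)/\gamma. \tag{10}$$

Let $\mu$ be the infimum of $u-f(\ell)$ over all policies and initial states, where $\ell$ and $u$ are the lower and upper losses. It is finite because losses are bounded. We show that $u\ge f(\ell)+\gamma\mu$ always.

Suppose the first action is safe, with continuation losses $(\ell',u')$. Then $\ell=\gamma\ell'$, and by convexity,
$$u=\delta+\gamma u'\ge(1-\gamma)f(0)+\gamma f(\ell')+\gamma\mu\ge f(\ell)+\gamma\mu .$$

Suppose it is risky, with continuation losses $(\ell_y,u_y)$ at the next state $y$. The two extreme probabilities give
$$\ell=\max\{r+\gamma\ell_0,\ \tfrac\gamma2(\ell_0+\ell_1)-\delta\},\qquad u=\min\{\tfrac\gamma2+\gamma u_0,\ \tfrac\gamma2(u_0+u_1)\}.$$
Thus $\ell_0\le m-\frac12$ and $\ell_1\le2m-\ell_0$. By monotonicity and convexity, both $2f(\ell_0)$ and $f(\ell_0)+f(\ell_1)$ are at least $f(m-\frac12)+f(m+\frac12)$. So (10) again gives $u\ge f(\ell)+\gamma\mu$.

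A randomized first action produces a convex combination of such pairs $(\ell,u)$, which preserves the inequality. Hence $\mu\ge\gamma\mu$, so $\mu\ge0$ and every policy has $u\ge f(\ell)$.

As $\gamma\to1$, the variable $Y/\nu$ has variance $\gamma^2$ and uniformly vanishing summands. The central limit theorem and uniform integrability give $g(\nu y)/\nu\to G(y)$. Since $g$ is 1-Lipschitz and $\nu\to\infty$,
$$f(\nu z+2)/\nu\to d\,G(d+z)/G(d)>c .$$
■

## IV. Applications

A designer often has an estimate of the transition probabilities but no reliable error radius. The boxes of all radii around the estimate form one nested family. Suppose the optimal lower and upper value functions of these boxes have span at most $B$. Theorem 1 with $\Delta=\Pi$ then gives one policy that is within $55\sqrt{BH}$ of the robust optimum and of the optimistic optimum at every radius. The radius need not be chosen.

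The span hypothesis holds independently of $\gamma$ under a recurrence condition. Suppose that, for each $\pi\in\Delta$ and each transition matrix admissible for $\pi$ in a member of $\mathcal F$, some state $x^\circ$ is reached from everywhere in expected time at most $B$. By (1), $V_s^\pi$ is the value $V$ of one such matrix. With $\tau$ the hitting time and $\bar v=(1-\gamma)V(x^\circ)\in[0,1]$,
$$V(x)-V(x^\circ)=E_x\sum_{t<\tau}\gamma^t(R_t-\bar v)\in[-B\bar v,\ B(1-\bar v)].$$
So each $V^\pi_s$ has span at most $B$, and so does their maximum $\Phi_s$.

The results also give exact improvement when there is enough room for it. Apply Theorem 1 to a larger set $\Delta'\supseteq\Delta$ that satisfies its hypothesis, for instance one containing rollout policies. Wherever both targets of $\Delta'$ exceed those of $\Delta$ by $55\sqrt{KBH}$, the resulting policy dominates every member of $\Delta$, even if $\mathcal I$ is empty.

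For on-line control with a finite nested family, the ladder is a lookup table. One may take $\pi_v$ to be a rollout policy of the most pessimistic view with $v_s\ge v$, since that policy sustains $v$ in every more optimistic view. Between blocks, the controller then updates only a clock and an aim.

## V. Concluding Remarks

Exact simultaneous improvement can fail even at an improvable state. With memory and bounded spans, however, both endpoints can be matched at the optimal order of loss across a whole nested family.

Three questions remain. First, we have not optimized the constants in Theorems 1 and 2, and we know the exact curve only for one model. Second, our guarantees are evaluated at the initial time and are not claimed after every history. Third, the upper endpoints in Theorem 1 and the converse in Theorem 3(b) use an adversary that observes the history. The lower endpoints in Theorem 1, Theorem 2, and Theorem 3(a) also hold when the adversary must fix its transition probabilities in advance. We have not settled the remaining statements under that restriction.
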